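\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\bibpunct{(}{)}{,}{a}{}{;}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Exact local minimax risk for the cumulative baseline in the Cox model, with uncensored recurrent events and high-dimensional independent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
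\maketitle

\begin{abstract}
Guilloux, Lemler and Taupin bound the risk of a baseline estimator in the Cox model by an oracle term plus a term of order $\log(np)/n$, due to the $p$ covariates. We compute the true cost of the dimension in one case of their framework: uncensored recurrent events, i.i.d.\ bounded centred covariates of known law, and a regression parameter in an $\ell_1$-ball. The dimension then affects only the integral of the baseline. We find the local asymptotic minimax risk for this integral, constant included, around any finitely supported parameter inside the ball.

When $\log p$ grows like $n^\theta$ with $0<\theta<1$, the risk is of order $1/n$, but its constant is a step function of $\theta$ with infinitely many jumps. There is one at $\theta=(l-2)/(l-1)$ for each $l\ge3$ such that the $l$-th cumulant of a covariate is nonzero. We also determine the risk at the jumps. For uniform covariates, the rate $1/n$ is attainable over the whole ball if and only if $\limsup\log\log p/\log n<1$.
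\end{abstract}

\section{Introduction}

In the model of \citet{Cox}, extended to recurrent events by \citet{AG}, an individual with covariates $Z\in\R^p$ experiences events on $[0,\tau]$ with intensity
\begin{equation}\label{eq:cox}
\lambda(t,Z)=\alpha(t)\exp(\beta^TZ).
\end{equation}
We ask how much accuracy on the baseline $\alpha$ is lost because $\beta$ is unknown and $p$ is large.

For fixed $p$, the cumulative baseline is estimated at the rate $\sqrt n$. For large $p$, \citet{GLT} plug a Lasso estimator of $\beta$ into a penalized least-squares contrast; see \citet{GLTk} for a kernel version. They assume that $\beta$ has $s$ nonzero entries and a bounded $\ell_1$-norm, and they allow unbounded counting processes. Their Theorem 4.1 is an oracle inequality with remainder $C(s)\log(np)/n$, which they interpret as the cost of the dimension. They give no lower bound for this term.

Root-$n$ results in high dimension mostly require $s\log p=o(\sqrt n)$. This is so for the decorrelated estimator of the cumulative baseline of \citet{FNL}, and for the efficiency theory of \citet{JvdG}. Beyond this range, two behaviours are familiar for a coordinate of a sparse linear model. If the covariance of the design is unknown, the rate $\sqrt n$ is lost \citep{CG}. If the design is Gaussian with known covariance, the classical variance persists up to nearly linear sparsity \citep{JM}. Moment conditions that are orthogonal to a higher order can extend the root-$n$ range in other models \citep{WL,MSZ,BJW,JMS}. These works do not say which variance is the best possible for given $n$, $p$ and $s$.

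In this paper we answer that question for the baseline in \eqref{eq:cox}, and find a third behaviour: the rate is preserved, and the optimal variance rises by steps. We assume that every individual is followed on the whole of $[0,\tau]$, and that the covariates are i.i.d., bounded and centred, with a known law. The uniform design simulated by \citet{GLT} is an example. We claim nothing for censored data, single events or dependent covariates.

Our main result, Theorem \ref{th:main}, is a lower bound on the local minimax risk for $\log\int_0^\tau\alpha$, together with an estimator that attains it. It holds around a finitely supported parameter, for $(\log n)^2\ll\log p\le n^{1-c}$, and for a diverging $s$ that is either much smaller or much larger than $\sqrt{n/\log p}$. The usual boundary $s\log p\asymp\sqrt n$ turns out to be the first of infinitely many thresholds, one for each nonzero cumulant of the covariate law. We compute the constant between the thresholds and across each of them. To our knowledge, no such efficiency bound was available. In the same model, Theorem \ref{th:oracle} replaces the remainder $C(s)\log(np)/n$ by $1/n$ plus any fixed power of $\log(np)/n$, without sparsity. When all even cumulants are nonzero, Corollary \ref{cor:iff} gives the exact range of $p$ in which the rate $1/n$ is possible.

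The mechanism is as follows. Coefficients below a detection threshold $\eps\asymp\sqrt{\log p/n}$ cannot be located, and together they act as an unobserved frailty. If there is room for $h$ of them, the $l$-th cumulant of the log-frailty can be of order $h\eps^l$. Once this exceeds $n^{-1/2}$, the cumulant becomes an additional nuisance parameter, and the variance jumps.

Several ingredients come from earlier work. Separating the shape of a recurrent-event intensity from its size is an idea used by \citet{WQC}. We project on the higher-order scores of \citet{Bha}, as do \citet{WL} and \citet{BJW}, and we exploit the additivity of cumulants, as do \citet{JMS}. The interplay between an intercept and the second-order effect of centred covariates appears in \citet{Hung}, in a testing problem. Our lower bound combines the soft-covering argument of information theory \citep{Hay,Cuff} with the duality between moment matching and uniform approximation \citep{LNS,CL}.

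Section \ref{sec:not} gives the framework, and Section \ref{sec:proc} the estimator. The results are stated in Section \ref{sec:res} and made explicit for uniform covariates in Section \ref{sec:app}. Section \ref{sec:proofs} contains the proofs.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Framework with counting processes}

We observe $n$ independent copies of $(Z,(N(t))_{t\le\tau})$. The at-risk process equals one, so that given $Z$, the process $N(\cdot)$ is Poisson with intensity \eqref{eq:cox}. Put
\[
a=\log\int_0^\tau\alpha(t)\diff t,\qquad f=\e^{-a}\alpha,\qquad N=N(\tau),\qquad V=\e^{a+\beta^TZ}.
\]
Given $Z$, the count $N$ is Poisson with mean $V$. Given all covariates and counts, the event times are i.i.d.\ with density $f$. Estimating $f$ is therefore a density estimation problem in which $p$ plays no role, and the event times carry no further information on $(a,\beta)$. Our results on $a$ hold whether or not $f$ is known.

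We write $\Pn$ for the empirical mean, $P$ for the mean over a new observation, and $(N)_k=N(N-1)\cdots(N-k+1)$, so that $\E[(N)_k|Z]=V^k$. The $\ell_q$-norm of a vector is $|\cdot|_q$, and $|\cdot|_0$ counts its nonzero entries.

\subsection{Assumptions}

\begin{assumption}\label{ass:Z}
The coordinates of $Z$ are i.i.d.\ with a known law $\mu$ on $[-1,1]$, which has mean zero and positive variance and does not depend on $n$.
\end{assumption}

Let $\varphi(x)=\log\int\e^{xz}\mu(\diff z)$, and let $\kappa_l=\varphi^{(l)}(0)$ be the cumulants of $\mu$.

Fix $R>0$ and a centre $(a_*,\beta_*)$ that does not depend on $n$. We require that $|\beta_*|_1<R$ and that $\beta_*$ be supported in $\{1,\dots,d\}$ for some $d\ge0$. For $0<r\le1$, $p=p_n$ and $s=s_n\le p$, define
\begin{align*}
\Theta_n(r)&=\{(a,\beta):\ |\beta|_1\le R,\ |\beta|_0\le s,\ |a-a_*|+|\beta-\beta_*|_2\le r\},\\
\mathcal R_n(r)&=\inf_{\hat a}\sup_{\Theta_n(r)}n\,\E(\hat a-a)^2.
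\end{align*}
The choice $s=p$ imposes no sparsity. Set
\[
V_*=\e^{a_*+\beta_*^TZ},\qquad v_k=\E V_*^k,\qquad I=\kappa_2v_1,\qquad \eps=\sqrt{\frac{2\log p}{nI}}.
\]

\begin{assumption}\label{ass:np}
As $n\to\infty$:
\begin{enumerate}
\item[(i)] $\log p/(\log n)^2\to\infty$ and $s\to\infty$.
\item[(ii)] Either $s\eps\to0$, and we put $q=0$ and $h=s$; or $s\eps\to\infty$, and we put $q=1$ and $h=(R-|\beta_*|_1)/\eps$.
\item[(iii)] For some integer $m\ge2$, $\sqrt n\,h\eps^{m-1}\to\infty$ and $\sqrt n\,h\eps^m\to\delta\in[0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (ii) says which of the two constraints limits the number $h$ of coefficients of size $\eps$. Condition (iii) only labels the regime: if (i) and (ii) hold and $\log p\le n^{1-c}$, every subsequence has a further subsequence that satisfies it. The assumption implies
\begin{equation}\label{eq:basic}
h\to\infty,\qquad h\eps=O(1),\qquad h=O(\sqrt n),\qquad \eps=O(n^{-1/(2m)}),\qquad h\eps^{m+1}=o(n^{-1/2}).
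\end{equation}
\end{remark}

\subsection{The constants}

Let $S(l,k)$ be the Stirling numbers of the second kind, defined by $(\e^x-1)^k/k!=\sum_lS(l,k)x^l/l!$. For $m\ge1$, put $\cL_m=\{2\le l\le m:\kappa_l\ne0\}$ and $\cK_m=\{1\}\cup\cL_m$. Define the weights
\[
\omega_1=v_1\Big(1+\sum_{j\le d}\frac{\varphi'(\beta_{*j})^2}{\varphi''(\beta_{*j})}\Big)^{-1},\qquad \omega_k=k!\,v_k\quad(k\ge2),
\]
and the variances
\begin{equation}\label{eq:V}
\V_m=\min\Big\{\sum_{k=1}^m\frac{c_k^2}{\omega_k}:\ c_1=1,\ \sum_{k=1}^lS(l,k)c_k=0\ \text{ for all } l\in\cL_m\Big\}.
\end{equation}
Here $\V_1=1/\omega_1$ is the Cram\'er--Rao bound for $a$ in the model with only the first $d$ covariates. If $\kappa_m=0$, then $\V_m=\V_{m-1}$.

The matrix $G=\big(\sum_k\omega_kS(l,k)S(l',k)\big)_{l,l'\in\cK_m}$ is positive definite, because $S$ is triangular with unit diagonal. Let $H=G^{-1}$. When $\kappa_m\ne0$, put $\sigma^2=H_{mm}$ and $\lambda=H_{1m}/H_{mm}$.

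For $l\ge2$, let $g_l(x)=x^l/|x|^q$, with $g_l(0)=0$. We need the approximation error
\begin{equation}\label{eq:E}
\cE_m=\min_{\gamma_0,(\gamma_l)}\ \max_{|x|\le1}\Big|g_m(x)-\gamma_0-\sum_{l\in\cL_{m-1}}\gamma_lg_l(x)\Big|>0,
\end{equation}
and we set
\[
t_*=\frac{|\kappa_m|\,\cE_m\,\delta}{m!\,\sigma}\quad\text{if }\kappa_m\ne0,\qquad t_*=0\quad\text{otherwise}.
\]

Finally, for $\xi$ standard normal, let
\[
\rho(t)=\inf_{\cD}\sup_{|u|\le t}\E(\cD(u+\xi)-u)^2
\]
be the minimax risk for a bounded normal mean. The function $\rho$ is continuous and increases from $0$ to $1$. The value $\rho(t)$ is the largest Bayes risk over priors on $[-t,t]$, and the posterior mean for a least favourable prior is minimax \citep{CS,DLM}. This rule is Lipschitz, since its derivative is a posterior variance.

\section{Estimation procedure}\label{sec:proc}

The estimator of this section depends on a number $\eta\in(0,1/4)$. It also uses the centre $(a_*,\beta_*)$, as the definition of $\mathcal R_n(r)$ allows. An estimator that needs no centre is given with Theorem \ref{th:oracle}. Constants $C$ may depend on $\mu$, $R$, $m$, $\eta$ and the centre, but not on $n$, $p$, $s$ or $r$.

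\subsection{Preliminary estimation of $\beta$}

By independence, $\E[NZ_j]/\E N=\varphi'(\beta_j)$. Let $\tilde\beta_j$ minimize
\begin{equation}\label{eq:tilde}
x\in[-R,R]\mapsto\big|\varphi'(x)-\Pn[NZ_j]/\Pn N\big|,
\end{equation}
with $0/0=0$. For $j>d$, let $T_j=\Pn[Z_j(N-V_*)]/I$. Let $\chi$ be the continuous function equal to $0$ on $[0,1+3\eta]$, equal to $1$ on $[1+4\eta,\infty)$, and affine in between. Put
\[
\hat\beta_j=\tilde\beta_j\quad(j\le d),\qquad \hat\beta_j=\tilde\beta_j\,\chi(|T_j|/\eps)\quad(j>d).
\]
The error of $\hat\beta$ consists of a deterministic part, made of the undetected coefficients, and a much smaller random part.

\begin{proposition}\label{prop:pilot}
Let Assumptions \ref{ass:Z} and \ref{ass:np} hold. Let $r$ be small enough given $\eta$, and $n$ large enough. For every $(a,\beta)\in\Theta_n(r)$ there are a deterministic vector $b$ and a deterministic set $J$ of at most $Ch$ indices such that
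\[
b_1=\dots=b_d=0,\qquad |b|_\infty\le\eps':=(1+5\eta)\eps,\qquad\sum_{j:b_j\ne0}|b_j/\eps|^q\le h':=(1+\eta)h.
\]
Moreover, with probability at least $1-Cn^{-2}$, the vector $\Delta=\hat\beta-(\beta-b)$ is supported in $J$ and $|\Delta|_\infty\le C\sqrt{\log n/n}$.
\end{proposition}

\subsection{Estimation of the cumulative baseline}

\paragraph{Influence functions.}
Let $\E_*$ be the expectation at the centre. Put
\[
L(x)=\exp\{Nx-V_*(\e^x-1)\},\qquad L_l=L^{(l)}(0).
\]
Thus $L(x)$ is the likelihood ratio for a shift of $a_*$ by $x$. The variables $L_l$ ($l\in\cK_m$) and $Z_jL_1$ ($j\le d$) are linearly independent, by Lemma \ref{lem:gram} below. For $l\in\cK_m$, let $\psi_l$ be the element of their span such that
\[
\E_*[\psi_lL_{l'}]=\mathbf 1_{l=l'}\quad(l'\in\cK_m),\qquad \E_*[\psi_lZ_jL_1]=0\quad(j\le d).
\]
It is a polynomial in $N$ of degree at most $m$, centred given $Z$. Hence
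\[
\psi_l=\sum_{k=1}^mB_{lk}\Big(\frac{(N)_k}{V_*^k}-1\Big),
\]
where the $B_{lk}$ are bounded functions of $Z_1,\dots,Z_d$. Let $w_{lk}=\E B_{lk}$. Since $\E_*[\psi_lL(x)|Z]=\sum_kB_{lk}(\e^{kx}-1)$, the defining relations become
\begin{equation}\label{eq:orth}
\sum_kw_{lk}k^{l'}=\mathbf 1_{l=l'}\quad(l'\in\cK_m),\qquad \sum_kk\,\E[B_{lk}Z_j]=0\quad(j\le d).
\end{equation}

\paragraph{Joint estimation of $a$ and of the cumulants.}
Put $x_1=a$, and $x_l=\kappa_l\sum_jb_j^l/l!$ for $l\in\cL_m$. With $U_k(\beta')=(N)_k\e^{-k\beta'^TZ}$, we estimate $x_l$ by
\begin{equation}\label{eq:xhat}
\hat x_l=\sum_{k=1}^m\Big\{w_{lk}\log\Pn U_k(\hat\beta)+\frac{\Pn[B_{lk}U_k(\hat\beta)]}{\Pn U_k(\hat\beta)}-\Pn B_{lk}\Big\}.
\end{equation}

\paragraph{Final estimator.}
If $\kappa_m=0$, we take $\hat a=\hat x_1$. Otherwise we use the fact that the lower cumulants confine $x_m$ to a short interval. With optimal coefficients in \eqref{eq:E}, define the affine function
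\[
z(x)=\frac{\kappa_m\eps'^m}{m!}\Big(\gamma_0h'+\sum_{l\in\cL_{m-1}}\frac{\gamma_l\,l!\,x_l}{\kappa_l\eps'^l}\Big).
\]
Let $\cD$ be the minimax rule for a normal mean bounded by $t_\eta=(1+\eta)(1+5\eta)^mt_*+\eta$, and put
\begin{equation}\label{eq:ahat}
\hat u=\frac{\sqrt n}{\sigma}\big(\hat x_m-z(\hat x)\big),\qquad \hat a=\hat x_1-\frac{\lambda\sigma}{\sqrt n}\big(\hat u-\cD(\hat u)\big).
\end{equation}
In both cases $\hat a$ is then truncated to $[a_*-1,a_*+1]$. It is set to $a_*$ if some $\Pn U_k(\hat\beta)$ vanishes.

\section{Minimax risk and oracle inequality}\label{sec:res}

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:Z} and \ref{ass:np},
\[
\lim_{r\to0}\liminf_{n\to\infty}\mathcal R_n(r)=\lim_{r\to0}\limsup_{n\to\infty}\mathcal R_n(r)=\V_{m-1}+(\V_m-\V_{m-1})\,\rho(t_*).
\]
\end{theorem}

The first term is the information bound when the frailty cumulants of orders $l\in\cL_{m-1}$ are free nuisance parameters. The second is the cost of the cumulant of order $m$, whose range is at most of order $n^{-1/2}$. As $\delta$ goes from $0$ to $\infty$, the risk moves continuously from $\V_{m-1}$ to $\V_m$.

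Estimators may be truncated to $[a_*-r,a_*+r]$. The limit for the cumulative baseline $\e^a$ is therefore the same, multiplied by $\e^{2a_*}$. For the function $\alpha=\e^af$ in squared $\mathbb L^2$ loss, with $f$ known, it is multiplied by $\e^{2a_*}\|f\|_2^2$. This is then a lower bound over every linear model that contains $f$.

\begin{proposition}\label{prop:steps}
Let Assumption \ref{ass:Z} hold.
\begin{enumerate}
\item[(i)] For $m\ge2$, $\V_m>\V_{m-1}$ if and only if $\kappa_m\ne0$. This happens for infinitely many $m$.
\item[(ii)] If $\kappa_2,\dots,\kappa_m$ are all nonzero, then $\V_m=\V_1+\sum_{k=2}^m(k-1)!/(kv_k)$.
\item[(iii)] If all cumulants of even order are nonzero, then $\V_m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:stair}
Let Assumption \ref{ass:Z} hold, with $s=p$ and $\log p\asymp n^\theta$. If $\frac{k-2}{k-1}<\theta<\frac{k-1}{k}$ for an integer $k\ge2$, then both limits in Theorem \ref{th:main} equal $\V_k$.
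\end{corollary}

The next result is non-asymptotic and uniform over $\Theta=\{(a,\beta):|a|\le R,\ |\beta|_1\le R\}$.

\begin{theorem}\label{th:oracle}
Let Assumption \ref{ass:Z} hold, and let $K\ge1$ be an integer. For all $n,p\ge2$ there is an estimator $\check a$ such that
\[
\sup_\Theta\E(\check a-a)^2\le C\Big\{\frac1n+\Big(\frac{\log(np)}n\Big)^K\Big\},
\]
where $C$ depends only on $\mu$, $R$ and $K$. Let $\mathcal S\subset\mathbb L^2([0,\tau])$ be a linear space of dimension $D$ on which $\|g\|_\infty^2\le\phi D\|g\|_2^2$. Let $\hat f$ be the projection density estimator on $\mathcal S$ computed from the event times, with $\hat f=0$ if there are none. Then, for $(a,\beta)\in\Theta$ and $\alpha\in\mathbb L^2([0,\tau])$,
\[
\E\|\e^{\check a}\hat f-\alpha\|_2^2\le C\Big\{\inf_{g\in\mathcal S}\|\alpha-g\|_2^2+\frac{\phi D}n\Big\}+C\|\alpha\|_2^2\Big\{\frac1n+\Big(\frac{\log(np)}n\Big)^K\Big\}.
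\]
\end{theorem}

In our setting the norm used by \citet{GLT} is a multiple of $\|\cdot\|_2$, so the two remainders can be compared directly. Theorem \ref{th:oracle} concerns a given model $\mathcal S$. Choosing $\mathcal S$ from the data is an ordinary model selection problem for a density, for which we refer to \citet{Mas}.

\begin{corollary}\label{cor:iff}
Let Assumption \ref{ass:Z} hold, with all cumulants of even order nonzero. For any sequence $p_n\ge2$,
\[
\inf_{\hat a}\sup_\Theta\E(\hat a-a)^2=O(1/n)\quad\Longleftrightarrow\quad\limsup_{n\to\infty}\frac{\log\log p_n}{\log n}<1.
\]
\end{corollary}

\section{Application: uniform covariates}\label{sec:app}

Let $\mu$ be uniform on $[-1,1]$. For $l\ge2$, $\kappa_l$ is $2^l/l$ times the $l$-th Bernoulli number, so it is nonzero exactly for even $l$. In particular $\kappa_2=1/3$ and $\kappa_4=-2/15$, and Corollary \ref{cor:iff} applies. The constraints of orders $2$, $4$ and $6$ in \eqref{eq:V} are
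\[
c_2=-1,\qquad 6c_3+c_4=6,\qquad 90c_3+65c_4+15c_5+c_6=30.
\]
The first two give $\V_2=\V_1+1/(2v_2)$ and $\V_4=\V_2+3/(18v_3+2v_4)$.

Take $a_*=0$ and $\beta_*=0$, that is, one event per individual on average. For $m=2$ we have $\sigma^2=1/2$ and $\cE_2=1/2$. For $m=4$ and $q=1$ we have $\sigma^2=1/240$ and $\cE_4=1/(3\sqrt3)$. Under Assumption \ref{ass:np}(i), Theorem \ref{th:main} gives the following values.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Regime & Limit of $\mathcal R_n(r)$\\
\hline
$s\log p/\sqrt n\to c\in[0,\infty)$ & $1+\frac12\rho(c/\sqrt2)$\\
$s=p$, $\log p\asymp n^\theta$, $0<\theta<2/3$ & $\frac32$\\
$s=p$, $\log p\sim c\,n^{2/3}$ & $\frac32+\frac3{20}\rho\big(\frac{2\sqrt{30}}{45}Rc^{3/2}\big)$\\
$s=p$, $\log p\asymp n^\theta$, $2/3<\theta<4/5$ & $\frac{33}{20}$\\
$s=p$, $\log p\asymp n^\theta$, $4/5<\theta<6/7$ & $\frac{33}{20}+\frac{45}{454}$\\
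\hline
\end{tabular}
\end{center}

On the same scale, the remainder of \citet{GLT} is $C(s)\log(np)$.

\section{Proofs}\label{sec:proofs}

\subsection{Technical results}

The results below are stated under Assumptions \ref{ass:Z} and \ref{ass:np}, except Lemma \ref{lem:gram}, which needs only the first. They are proved in Subsection \ref{sub:tech}.

\begin{lemma}\label{lem:gram}
The Gram matrix $\Gamma$ of $(L_l)_{l\in\cK_m}$ and $(Z_jL_1)_{j\le d}$ under $\E_*$ is invertible, and the block of $\Gamma^{-1}$ indexed by $\cK_m$ is $H$. Thus $H$ is the covariance matrix of $(\psi_l)$. Moreover $H_{11}=\V_m$, and $H_{11}-\lambda^2\sigma^2=\V_{m-1}$ if $\kappa_m\ne0$.
\end{lemma}

\subsubsection{Result used for the upper bound}

\begin{proposition}\label{prop:exp}
Let $r$ be small enough given $\eta$. Uniformly over $\Theta_n(r)$, there are events $\Omega_n$ of probability $1-O(n^{-2})$ on which
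\[
\hat x_l=x_l+\Pn\psi_{l,n}+e_{l,n}+e'_{l,n},\qquad l\in\cK_m.
\]
The $\psi_{l,n}$ are deterministic functions of one observation. They are centred, have bounded fourth moments, and have covariance matrix $H+O(r)+o(1)$. The remainders satisfy $n\E[e_{l,n}^2\mathbf 1_{\Omega_n}]\to0$, $e'_{1,n}=0$, and $|e'_{l,n}|\le o(h\eps^l)$ for $l\ge2$.
\end{proposition}

\subsubsection{Results used for the lower bound}

Fix $\eta\in(0,1/4)$. Let $\mathcal U$ be the set of $u=((u_l)_{l\in\cK_m},\zeta)\in\R^{\cK_m}\times\R^d$ subject to one restriction: if $\kappa_m\ne0$, then $u_m$ lies between $0$ and
\[
\bar u=2(1-\eta)^{m+1}\kappa_m\cE_m\delta/m!.
\]

\begin{lemma}\label{lem:vec}
For every $u\in\mathcal U$ and large $n$ there is a vector $b(u)$ with $O(h)$ entries such that $|b(u)|_\infty\le(1-\eta)\eps$, $\sum_j|b_j(u)/\eps|^q\le(1-\eta/2)h$, and, for every $l\ge2$,
\begin{equation}\label{eq:match}
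\frac{\sqrt n\,\kappa_l}{l!}\Big(\sum_jb_j(u)^l-\sum_jb_j(0)^l\Big)\longrightarrow
\begin{cases}u_l&\text{if }l\in\cL_m,\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

Let $M$ be the length of $b(u)$. Choose $M$ disjoint blocks in $\{d+1,\dots,p\}$, each of size $\lfloor(p-d)/M\rfloor$. We draw a random parameter as follows. Take $a=a_*+u_1/\sqrt n$, and $\beta_j=\beta_{*j}+\zeta_j/\sqrt n$ for $j\le d$. Place the $j$-th entry of $b(u)$ at a uniform position in the $j$-th block, independently over $j$, and set all other coefficients to zero. Let $\bar P_u$ be the resulting mixture law of $(Z_i,N_i)_{i\le n}$.

We compare $\bar P_u$ with a frailty model. Let $X_u=\sum_jb_j(u)Z'_j$, where the $Z'_j$ are unobserved, i.i.d.\ with law $\mu$ and independent of $Z$. Put $y_u=(u_1+\sum_{j\le d}\zeta_jZ_j)/\sqrt n$. Let $Q_u$ be the law of $n$ independent copies of $(Z,N)$ when, given $Z$ and $X_u$, the count $N$ is Poisson with mean $V_*\e^{y_u+X_u}$.

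\begin{lemma}\label{lem:hide}
For every $u\in\mathcal U$, the total variation distance between $\bar P_u$ and $Q_u$ tends to zero.
\end{lemma}

\begin{lemma}\label{lem:lan}
Under $Q_0$, the ratios $\diff Q_u/\diff Q_0$ converge in law, jointly for finitely many $u\in\mathcal U$, to the likelihood ratios of the Gaussian model $\mathcal N(u,\Gamma^{-1})$.
\end{lemma}

\subsubsection{Two classical inequalities}

We use Bernstein's inequality in the following form \citep[Chapter 2]{Mas}. If $\E\xi^2\le v$ and $\E|\xi|^k\le k!\,vc^{k-2}/2$ for all $k\ge3$, then
\[
\mathbb P(|\Pn\xi-\E\xi|>x)\le2\exp\Big(-\frac{nx^2}{2(v+cx)}\Big).
\]
Since $V$ is bounded, it applies to every variable bounded by $C(N+1)$.

We also use the contraction principle \citep[Theorem 4.12]{LT}. Let $\epsilon_i$ be independent random signs, let $F_i$ be $1$-Lipschitz with $F_i(0)=0$, and let $\mathcal T\subset\R^n$ be bounded. For $\nu\ge1$, the $\mathbb L^\nu$-norm of $\sup_{t\in\mathcal T}|\sum_i\epsilon_iF_i(t_i)|$ is at most twice that of $\sup_{t\in\mathcal T}|\sum_i\epsilon_it_i|$.

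\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{th:main}}

\paragraph{Lower bound.}
Fix $r$, $\eta$ and $u\in\mathcal U$. For large $n$, every parameter in the mixture $\bar P_u$ belongs to $\Theta_n(r)$. Indeed, $|b(u)|_2^2=O(h\eps^2)\to0$. If $q=0$, then $|\beta|_0\le d+(1-\eta/2)s\le s$ and $|b(u)|_1\le s\eps\to0$. If $q=1$, then $|b(u)|_1\le(1-\eta/2)(R-|\beta_*|_1)$ and $|\beta|_0=O(1/\eps)=o(s)$.

Take a finitely supported prior on $\mathcal U$. Then $\mathcal R_n(r)$ is at least the Bayes risk for $u_1$ in the model $(\bar P_u)$. Estimators of $u_1$ may be truncated, which makes the loss bounded. By Lemma \ref{lem:hide}, replacing $\bar P_u$ by $Q_u$ changes the Bayes risk by $o(1)$.

The new Bayes risk is the $Q_0$-expectation of a continuous function of the likelihood ratios, of at most linear growth. These ratios converge in law by Lemma \ref{lem:lan}. They are uniformly integrable, since they and their limits are nonnegative with mean one. Hence $\liminf_n\mathcal R_n(r)$ is at least the Bayes risk for $u_1$ when one observes $W\sim\mathcal N(u,\Gamma^{-1})$.

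If $\kappa_m=0$, then $u$ is unrestricted, and the supremum of these Bayes risks is $H_{11}=\V_{m-1}$. Otherwise, subtract from each other coordinate of $W$ its regression on $W_m$. This gives a Gaussian vector $W'$, independent of $W_m$, whose mean $u'$ is unrestricted. By Lemma \ref{lem:gram}, $W'_1=W_1-\lambda W_m$ has variance $\V_{m-1}$. Also $u_1=u'_1+\lambda u_m$, so for a product prior on $(u',u_m)$ the Bayes risks of the two terms add. The mean $u_m$ ranges over an interval of half-length $(1-\eta)^{m+1}\sigma t_*$. Bayes risks are weakly continuous over priors on a compact set, so finitely supported priors approach the minimax risk of each term. We obtain
\[
\liminf_{n\to\infty}\mathcal R_n(r)\ge\V_{m-1}+\lambda^2\sigma^2\rho\big((1-\eta)^{m+1}t_*\big).
\]
Now let $\eta\to0$ and use $\lambda^2\sigma^2=\V_m-\V_{m-1}$.

\paragraph{Upper bound.}
We use the estimator of Section \ref{sec:proc}. Since it is bounded, the event $\Omega_n^c$ contributes $o(1)$ to $n\E(\hat a-a)^2$. On $\Omega_n$, the final truncation can only reduce the error. If $\kappa_m=0$, the result follows at once from Proposition \ref{prop:exp}.

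Let $\kappa_m\ne0$. Put mass $|b_j/\eps'|^q/h'$ at $b_j/\eps'$ for each $b_j\ne0$. By Proposition \ref{prop:pilot}, these points lie in $[-1,1]$ and the total mass is at most one. Put the remaining mass at $0$. Integrating the optimal approximation in \eqref{eq:E} against this probability gives
\[
|x_m-z(x)|\le|\kappa_m|\,\cE_m\,h'\eps'^m/m!.
\]
So the deterministic number $u_n=\sqrt n(x_m-z(x))/\sigma$ lies in $[-t_\eta,t_\eta]$ for large $n$.

The coefficient of $x_l$ in $z(x)$ is $O(\eps^{m-l})$, with $l<m$, and $h\eps^m=O(n^{-1/2})$. By Proposition \ref{prop:exp}, both $z(\hat x)-z(x)$ and $e'_{m,n}$ are therefore $o(n^{-1/2})$ in $\mathbb L^2$ on $\Omega_n$. Write $\xi_l=\sqrt n\,\Pn\psi_{l,n}$. Then $\hat u=u_n+\xi_m/\sigma+o(1)$, and since $\cD$ is Lipschitz, \eqref{eq:ahat} gives
\begin{equation}\label{eq:err}
\sqrt n(\hat a-a)=(\xi_1-\lambda\xi_m)+\lambda\sigma\big(\cD(u_n+\xi_m/\sigma)-u_n\big)+o(1)
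\end{equation}
in $\mathbb L^2$ on $\Omega_n$.

Take parameters along which the risk approaches its largest limit point. Along a subsequence, $u_n\to u\in[-t_\eta,t_\eta]$, and by Lyapunov's theorem $(\xi_l)$ converges to a centred Gaussian vector with covariance $H+O(r)$. Fourth moments are bounded, so the second moment of the main term of \eqref{eq:err} converges too. Its limit is a continuous function of $u$ and of the covariance. When the covariance is $H$, the variable $\xi_1-\lambda\xi_m$ is independent of $\xi_m$, and this function is at most $\V_{m-1}+\lambda^2\sigma^2\rho(t_\eta)$. Let $r\to0$ and then $\eta\to0$. \qed

\subsubsection{Proof of Proposition \ref{prop:steps}}

(i) Let $\kappa_m\ne0$. By Lemma \ref{lem:gram}, we must show that $H_{1m}\ne0$. Equivalently, the minor of $G$ with rows $A=\cK_m\setminus\{1\}$ and columns $A'=\cK_m\setminus\{m\}$ must be nonzero. By the Cauchy--Binet formula it equals
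\[
\sum_{F}\det S[A,F]\,\det S[A',F]\prod_{k\in F}\omega_k,
\]
where $F$ runs over the subsets of $\{1,\dots,m\}$ of size $|A|$. All minors of the Stirling matrix are nonnegative \citep{Bre}. Take $F=\{1,\dots,|A|\}$. The identity $k^l=\sum_iS(l,i)(k)_i$ gives
\[
\det S[A,F]\prod_{k\in F}k!=\det(k^l)_{l\in A,k\in F}.
\]
This generalized Vandermonde determinant is positive, and the same holds for $A'$. So the minor is positive.

If only finitely many cumulants were nonzero, the real-analytic function $\varphi$ would be a polynomial of degree at least two. This contradicts $|\varphi(x)|\le|x|$.

(ii) For a sequence $c$, put $F_c(y)=\sum_{k\ge1}c_ky^k/k!$. The $l$-th derivative of $F_c(\e^x-1)$ at $0$ is $\sum_kS(l,k)c_k$. The constraints thus say that $F_c(\e^x-1)=x+O(x^{m+1})$. They force $F_c$ to be the Taylor polynomial of $\log(1+y)$, so $c_k=(-1)^{k-1}(k-1)!$.

(iii) Suppose that $\V_m$ is bounded. The minimizers in \eqref{eq:V} then satisfy $c_k^2\le C^kk!$, with $C$ independent of $m$. A diagonal argument gives an infinite sequence $c$ with $c_1=1$ that satisfies this bound and all constraints of even order. Then $F_c$ is entire and $F_c(\e^x-1)$ is odd. Hence $F_c(v-1)=-F_c(1/v-1)$ for every complex $v\ne0$. Letting $|v|\to\infty$ shows that $F_c$ is bounded, hence constant. This contradicts $F_c'(0)=1$. \qed

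\subsubsection{Proof of Theorem \ref{th:oracle}}

Our estimator takes values in $[-R,R]$, so we may assume $\log(np)\le n$. Compute $\tilde\beta$ by \eqref{eq:tilde} on one half of the sample. Let $\check\beta$ be a point of the $\ell_1$-ball of radius $R$ closest to $\tilde\beta$ in $|\cdot|_\infty$, and let $b=\beta-\check\beta$. Then $|b|_1\le2R$ and $|b|_\infty\le2|\tilde\beta-\beta|_\infty$. We have $\E N\ge\e^{-2R}$, and $\varphi''$ is bounded below on $[-R,R]$. Bernstein's inequality therefore gives $|b|_\infty\le C\sqrt{\log(np)/n}$ with probability at least $1-1/n$.

Let $\hat M_k$ be the mean of $U_k(\check\beta)$ over the other half. Given $\check\beta$, it has variance at most $C/n$ and mean
\[
M_k=\exp\Big(ka+\sum_j\varphi(kb_j)\Big)\ge\e^{-kR}.
\]
The weights $w_k=(-1)^{k-1}\binom Kk/k$ satisfy $\sum_{k=1}^Kw_kk^l=\mathbf 1_{l=1}$ for $1\le l\le K$. Let $\check a$ be $\sum_kw_k\log(\hat M_k\vee\e^{-kR})$, truncated to $[-R,R]$. Since $\varphi(0)=\varphi'(0)=0$, Taylor's formula gives
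\[
\Big|\sum_kw_k\log M_k-a\Big|\le C\sum_j|b_j|^{K+1}\le C|b|_\infty^K.
\]
The logarithm is Lipschitz on $[\e^{-kR},\infty)$, and the first bound follows.

Let $\bar N$ be the total number of events. Given $\bar N\ge1$, the risk of $\hat f$ is at most $\inf_{g\in\mathcal S}\|f-g\|_2^2+\phi D/\bar N$. The variable $\bar N$ stochastically dominates a Poisson variable of mean $n\e^{-2R}$. So $\mathbb P(\bar N=0)$ and $\E[\mathbf 1_{\bar N\ge1}/\bar N]$ are both at most $2\E[1/(\bar N+1)]\le C/n$. We conclude with
\[
\|\e^{\check a}\hat f-\alpha\|_2^2\le2\e^{2R}\|\hat f-f\|_2^2+2\e^{2R}\|f\|_2^2(\check a-a)^2.\qquad\qed
\]

\subsubsection{Proofs of Corollaries \ref{cor:stair} and \ref{cor:iff}}

In Corollary \ref{cor:stair} we have $q=1$ and $\sqrt n\,h\eps^l\asymp n^{\{1-(l-1)(1-\theta)\}/2}$. Assumption \ref{ass:np} thus holds with $m=k+1$ and $\delta=0$.

In Corollary \ref{cor:iff}, sufficiency follows from Theorem \ref{th:oracle} with $K$ large. For necessity, note that the minimax risk is nondecreasing in $p$, because covariates with zero coefficient can be simulated. Suppose that the upper limit is at least one. Then, for every $\theta<1$, we have $\log p_n\ge n^\theta$ infinitely often. By Corollary \ref{cor:stair} at the centre $(0,0)$, the upper limit of $n$ times the minimax risk is at least $\V_k$, for every $k$. It is infinite by Proposition \ref{prop:steps}(iii). \qed

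\subsection{Proofs of the technical propositions and lemmas}\label{sub:tech}

\subsubsection{Proof of Lemma \ref{lem:gram}}

The Poisson generating function gives $\E_*[L(x)L(y)|Z]=\exp\{V_*(\e^x-1)(\e^y-1)\}$. Expanding in $x$ and $y$,
\[
\E_*[L_lL_{l'}|Z]=\sum_{k\ge1}k!\,V_*^kS(l,k)S(l',k).
\]
In particular $\E_*[L_lZ_jL_1]=\E[V_*Z_j]$ for every $l\ge1$. So all the $L_l$ have the same projection on the span of the $Z_jL_1$. The Gram matrix $(\E[V_*Z_jZ_{j'}])$ of the latter variables is positive definite.

Under the probability with density $V_*/v_1$, the $Z_j$ are independent, with means $\varphi'(\beta_{*j})$ and variances $\varphi''(\beta_{*j})$. The squared distance from $L_1$ to that span is therefore
\[
\min_{c\in\R^d}\E\Big[V_*\Big(1-\sum_{j\le d}c_jZ_j\Big)^2\Big]=\omega_1.
\]
Taking the Schur complement in $\Gamma$ subtracts $v_1-\omega_1$ from each $\E_*[L_lL_{l'}]$. As $S(l,1)=1$, this complement is $G$, which proves the first assertions.

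Let $S$ be restricted to the rows $\cK_m$ and the columns $1,\dots,m$, so that $G=S\,\mathrm{diag}(\omega)S^T$. The minimum of $\sum_kc_k^2/\omega_k$ subject to $Sc=(1,0,\dots,0)^T$ is $(G^{-1})_{11}$. Thus $\V_m=H_{11}$. Deleting the last row and column of $G$ gives, in the same way, $\V_{m-1}=H_{11}-H_{1m}^2/H_{mm}$. \qed

\subsubsection{Proof of Proposition \ref{prop:pilot}}

On $\Theta_n(r)$ the linear predictors are bounded, so $\E(V-V_*)^2\le Cr^2$. For $j>d$, the variable $Z_j$ is independent of $V_*$, and $|\beta_j|\le r$. Hence
\[
\E T_j=\frac{\varphi'(\beta_j)\E V}{I}=\beta_j(1+O(r)),\qquad \E[Z_j^2(N-V_*)^2]\le I(1+Cr).
\]
For small $r$, the sum of $|\beta_j/\eps|^q$ over the nonzero $\beta_j$ with $j>d$ is at most $h'$. This is clear for $q=0$. For $q=1$ it follows from $\sum_{j>d}|\beta_j|\le R-|\beta_*|_1+r\sqrt d$. So the set $J=\{1,\dots,d\}\cup\{j:|\beta_j|>\eta\eps\}$ has at most $Ch$ elements.

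Put $b_j=0$ for $j\le d$, and $b_j=\beta_j\{1-\chi(|\E T_j|/\eps)\}$ for $j>d$. Then $|b_j|\le|\beta_j|$, and $b_j=0$ unless $|\E T_j|\le(1+4\eta)\eps$. This gives the properties of $b$ for small $r$.

By Bernstein's inequality, for small $r$ and large $n$,
\[
\mathbb P\Big(\max_{j>d}|T_j-\E T_j|>(1+\eta)\eps\Big)\le2p\exp\Big(-\frac{(1+\eta)^2\log p}{1+Cr+C\eps}\Big)\le2p^{-\eta}\le n^{-2}.
\]
Outside this event, every $j\notin J$ has $|\E T_j|\le2\eta\eps$ and $|T_j|\le(1+3\eta)\eps$. Then $\hat\beta_j=0$ and $b_j=\beta_j$, so $\Delta_j=0$.

Since $|J|=O(\sqrt n)$, a second union bound shows that, with probability $1-O(n^{-2})$, all the errors $|\tilde\beta_j-\beta_j|$ and $|T_j-\E T_j|$ with $j\in J$ are at most $C\sqrt{\log n/n}=o(\eps)$. This bounds $\Delta_j$ for $j\le d$. For the other $j\in J$,
\[
|\Delta_j|\le|\tilde\beta_j-\beta_j|+|\beta_j|\,\big|\chi(|T_j|/\eps)-\chi(|\E T_j|/\eps)\big|.
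\]
The last term vanishes if $|\E T_j|\ge3\eps$. Otherwise $|\beta_j|\le C\eps$, and the term is at most $C|T_j-\E T_j|$. \qed

\subsubsection{Proof of Proposition \ref{prop:exp}}

Write $\beta^\circ=\beta-b$. Let $B$ be either the constant $1$ or one of the $B_{lk}$.

\paragraph{The empirical part.}
On the event of Proposition \ref{prop:pilot}, \eqref{eq:basic} gives $|\Delta|_1\le r_n:=C\sqrt{\log n/\log p}$. Let $A_n$ be the supremum of
\[
\big|(\Pn-P)\big[BU_k(\beta^\circ)(\e^{-kv^TZ}-1)\big]\big|
\]
over the vectors $v$ supported in $J$ with $|v|_1\le r_n$. Let $W_i$ be the value of $|BU_k(\beta^\circ)|$ at observation $i$; each of its moments is bounded. The $i$-th summand is a $C$-Lipschitz function of $W_iv^TZ_i$ that vanishes at zero. Apply symmetrization and the contraction principle, and then Hoeffding's inequality conditionally on the data. For every fixed $\nu\ge1$,
\[
\|A_n\|_{\mathbb L^\nu}\le Cr_n\Big\|\max_{j\in J}\Big|\frac1n\sum_i\epsilon_iW_iZ_{ij}\Big|\Big\|_{\mathbb L^\nu}\le Cr_n\sqrt{\frac{\log n}n}=o(n^{-1/2}),
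\]
where the last step uses Assumption \ref{ass:np}(i).

Let $\Omega_n$ be the event of Proposition \ref{prop:pilot}, intersected with the event that $A_n$, $|(\Pn-P)BU_k(\beta^\circ)|$ and $|(\Pn-P)B|$ are at most $n^{-1/3}$ for all $B$ and $k$. Markov's inequality with twelfth moments gives $\mathbb P(\Omega_n^c)=O(n^{-2})$. Below we work on $\Omega_n$, and $\approx$ denotes equality up to a term that is $o(n^{-1/2})$ in $\mathbb L^2$ on this event.

\paragraph{The mean part.}
Put $\tilde x_1=a$, and $\tilde x_l=\kappa_l\sum_{j>d}(b_j-\Delta_j)^l/l!$ for $l\in\cL_m$. We have $|J|\le Ch$ and $|\Delta|_\infty=o(\eps)$. Hence $e'_{l,n}:=\tilde x_l-x_l$ is $o(h\eps^l)$, and $\sum_{j>d}|b_j-\Delta_j|^l=O(h\eps^l)$ for every $l\ge2$. Define
\[
M_k=PU_k(\beta^\circ),\qquad \tilde M_k=\exp\Big(ka+\sum_{j>d}\varphi\big(k(b_j-\Delta_j)\big)\Big).
\]
Both equal $\e^{ka}(1+o(1))$. By Taylor's formula and \eqref{eq:basic},
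\begin{equation}\label{eq:logM}
\log\tilde M_k=\sum_{l\in\cK_m}\tilde x_lk^l+o(n^{-1/2}).
\end{equation}
Since $B$ depends only on the first $d$ covariates,
\[
P[BU_k(\hat\beta)]=\tilde M_k\,P\big[B\e^{-k\sum_{j\le d}\Delta_jZ_j}\big]=\tilde M_k\Big(\E B-k\sum_{j\le d}\Delta_j\E[BZ_j]+O\Big(\frac{\log n}n\Big)\Big).
\]

\paragraph{Conclusion.}
Let $\bar U_k=U_k(\beta^\circ)/M_k$. The two parts together give
\[
\Pn[BU_k(\hat\beta)]/\tilde M_k\approx\E B-k\sum_{j\le d}\Delta_j\E[BZ_j]+(\Pn-P)[B\bar U_k].
\]
For $B=1$ the middle term vanishes. We linearize the logarithm and the ratio in \eqref{eq:xhat}; the quadratic remainders are $O(n^{-2/3})$ on $\Omega_n$. The two terms in $w_{lk}(\Pn-P)\bar U_k$ cancel, and
\[
\hat x_l\approx\sum_kw_{lk}\log\tilde M_k-\sum_{j\le d}\Delta_j\sum_kk\,\E[B_{lk}Z_j]+(\Pn-P)\psi_{l,n},\qquad \psi_{l,n}=\sum_kB_{lk}(\bar U_k-1).
\]
By \eqref{eq:orth} and \eqref{eq:logM}, the first term is $\tilde x_l+o(n^{-1/2})$ and the second is zero. Finally,
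\[
\bar U_k=\frac{(N)_k}{V^k}\cdot\frac{\e^{kb^TZ}}{\E\e^{kb^TZ}}.
\]
As $b_1=\dots=b_d=0$, this variable has mean one given $Z_1,\dots,Z_d$, so $\psi_{l,n}$ is centred. Its moments are bounded. The second factor is bounded and tends to one in $\mathbb L^2$, because $|b|_2\to0$. The conditional covariances of the variables $(N)_k/V^k$ are polynomials in $1/V$, and $\E|V-V_*|\le Cr$. The covariance matrix of $(\psi_{l,n})$ is therefore $H+O(r)+o(1)$. \qed

\subsubsection{Proof of Lemma \ref{lem:vec}}

By the Hahn--Banach and Carath\'eodory theorems, there is a finitely supported signed measure on $[-1,1]$, of total variation one, that annihilates $1$ and the $g_l$ with $l\in\cL_{m-1}$, and gives $g_m$ the integral $\cE_m$. Its negative and positive parts, multiplied by two, are probabilities $\pi_0$ and $\pi_1$. They agree on these $g_l$, and $\int g_m\diff(\pi_1-\pi_0)=2\cE_m$.

Let $\vartheta=u_m/\bar u\in[0,1]$ if $\kappa_m\delta\ne0$, and $\vartheta=0$ otherwise. Put $\pi_\vartheta=(1-\vartheta)\pi_0+\vartheta\pi_1$. The vector $b(u)$ has two parts. For each atom $x\ne0$ of $\pi_\vartheta$, the first part has $\lfloor(1-\eta)h\pi_\vartheta(\{x\})/|x|^q\rfloor$ entries equal to $(1-\eta)\eps x$. Its $l$-th power sum is
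\begin{equation}\label{eq:power}
(1-\eta)^{l+1}h\eps^l\int g_l\diff\pi_\vartheta+O(\eps^l).
\end{equation}
For $l\in\cL_{m-1}$, the main term does not depend on $\vartheta$.

The second part has $|\cL_{m-1}|$ groups of $h_0=\lfloor\eta h/(2m)\rfloor$ entries. The entries of group $i$ equal $\eps y_i$. For $u=0$ we take fixed distinct values $y_i^0\in(0,1/2)$. For other $u$, we ask that \eqref{eq:match} be an equality for each $l\in\cL_{m-1}$. By \eqref{eq:power}, this prescribes for $\sum_iy_i^l-\sum_i(y_i^0)^l$ a value of size
\[
O\Big(\frac1{\sqrt n\,h\eps^l}+\frac1h\Big)=o(1).
\]
The Jacobian matrix $(l(y_i^0)^{l-1})_{l,i}$ is a generalized Vandermonde matrix with rescaled rows, so it is invertible. The inverse function theorem gives a solution $y=y^0+o(1)$.

This adjustment and the rounding in \eqref{eq:power} change the $m$-th power sum by $o(h\eps^m)=o(n^{-1/2})$. So \eqref{eq:match} holds for $l=m$, by the choice of $\vartheta$. For $l>m$ it follows from \eqref{eq:basic}, and it is trivial when $\kappa_l=0$. The two parts contribute at most $(1-\eta)h$ and $\eta h/2$ to $\sum_j|b_j(u)/\eps|^q$, and all entries are bounded by $(1-\eta)\eps$. \qed

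\subsubsection{Proof of Lemma \ref{lem:hide}}

For $0\le j\le M$, let $P^j$ be the law of the data when the first $j$ entries of $b(u)$ are placed at random in their blocks, and the others multiply unobserved covariates. Then $P^0=Q_u$ and $P^M=\bar P_u$. We bound the distance between $P^{j-1}$ and $P^j$.

This distance can only increase if we reveal the positions of the first $j-1$ entries and the unobserved covariates of the last $M-j$. Write $b=b_j(u)$. Let $W_i$ be the logarithm of the Poisson mean of individual $i$, with the term in $b$ removed. It is now observed, and it is bounded. Let $\mathrm{Poi}(\cdot;v)$ be the Poisson mass function, and let $p'$ be the size of a block. The likelihood ratio of $P^j$ to $P^{j-1}$ is the average $\bar\Lambda$, over the $p'$ indices $c$ of block $j$, of
\[
\Lambda_c=\prod_{i=1}^n\ell_{ic},\qquad \ell_{ic}=\frac{\mathrm{Poi}(N_i;\e^{W_i+bZ_{ic}})}{\int\mathrm{Poi}(N_i;\e^{W_i+bz})\mu(\diff z)}.
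\]
Expectations below are under $P^{j-1}$, where block $j$ is independent of everything else. Given the rest of the data, the $\Lambda_c$ are thus i.i.d.\ with mean one. Split them at a level $T$, and bound the average of the lower parts by its conditional variance. This gives
\begin{equation}\label{eq:cover}
\E|\bar\Lambda-1|\le\sqrt{T/p'}+2\E[\Lambda_c\mathbf 1_{\Lambda_c>T}]\le\sqrt{T/p'}+2T^{-\eta}\big(\E\ell_{1c}^{1+\eta}\big)^n.
\end{equation}

Since $\mu$ is centred, $\ell_{1c}=1+bZ_{1c}(N_1-\e^{W_1})+O(b^2\e^{CN_1})$. Also $\ell_{1c}+1/\ell_{1c}\le C\e^{CN_1}$, and $N_1$ has bounded exponential moments of every order. Moreover $\E(N_1-\e^{W_1})^2\to v_1$ uniformly in $j$, because $y_u$ and $|b(u)|_2$ tend to zero. Using $\E\ell_{1c}=1$ and Taylor's formula, we get
\[
\E\ell_{1c}^{1+\eta}=1+\tfrac12\eta(1+\eta)(I+o(1))b^2.
\]
Now $nIb^2/2\le(1-\eta)^2\log p$ and $(1+\eta)(1-\eta)^2<1-\eta$. Hence $(\E\ell_{1c}^{1+\eta})^n\le p^{\eta(1-\eta)}$ for large $n$. Take $T=p^{1-\eta/2}$ in \eqref{eq:cover} and sum over $j$. The distance between $\bar P_u$ and $Q_u$ is at most
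\[
M\big(\sqrt{2M}\,p^{-\eta/4}+2p^{-\eta^2/2}\big).
\]
This tends to zero, since $M=O(\sqrt n)$ and $\log p/\log n\to\infty$. \qed

\subsubsection{Proof of Lemma \ref{lem:lan}}

With respect to the law at the centre, one observation from $Q_u$ has density $\bar L_u=\E_XL(y_u+X_u)$, where $\E_X$ integrates over $X_u$ only. The variable $X_u$ is bounded and centred. Its $l$-th cumulant is $\kappa_l\sum_jb_j(u)^l$, which tends to zero.

The $l$-th moment is the $l$-th cumulant plus a linear combination of products of at least two lower cumulants. By \eqref{eq:match}, each such product differs between $X_u$ and $X_0$ by $o(n^{-1/2})$. Hence $\sqrt n(\E X_u^l-\E X_0^l)/l!$ tends to $u_l$ if $l\in\cL_m$, and to zero otherwise. By Hoeffding's inequality and \eqref{eq:basic},
\[
\E X_u^{2m+2}\le C(h\eps^2)^{m+1}=o(n^{-1/2}).
\]
On a bounded interval, each derivative of $L$ is bounded by $C\e^{CN}$. Expand $L(y_u+X_u)$ to first order in $y_u$, and $L(X_u)$ to order $2m+1$ in $X_u$. With
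\[
\dot L_u=\sum_{l\in\cK_m}u_lL_l+\sum_{j\le d}\zeta_jZ_jL_1,
\]
we obtain
\[
\big|\sqrt n(\bar L_u-\bar L_0)-\dot L_u\big|+|\bar L_0-1|\le o(1)\,\e^{CN},\qquad 1/\bar L_0\le C\e^{CN}.
\]
Under $Q_0$, the variables $A_u=\sqrt n(\bar L_u/\bar L_0-1)$ are therefore centred, have bounded fourth moments, and satisfy $\E[A_uA_{u'}]\to\E_*[\dot L_u\dot L_{u'}]=u^T\Gamma u'$. It follows that
\[
\log\frac{\diff Q_u}{\diff Q_0}=n\,\Pn\log\Big(1+\frac{A_u}{\sqrt n}\Big)=\sqrt n\,\Pn A_u-\tfrac12u^T\Gamma u+o_{Q_0}(1).
\]
Lyapunov's theorem completes the proof. \qed

\end{document}
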